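# A short proof of the hard-margin bandit passive-aggressive loss bounds, corrected for unequal input norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bandit Passive-Aggressive (BPA) algorithm learns a multiclass linear classifier from one bit of feedback per round. Its main guarantee compares its cumulative squared hinge loss with that of any fixed classifier. For the hard-margin update on nonzero inputs, we prove this guarantee in three displayed lines, without tracking a distance to the comparator or solving a quadratic inequality. The separable bound is obtained exactly as originally stated. The non-separable bound is obtained as stated for inputs of equal norm, and with norm-dependent weights in general. A change is necessary, since the original statement fails on two rounds. For input norms in $[r,R]$ with $r>0$, one more estimate shows that the original factor $2$ should read $R/r+r/R$, and an example shows that this factor is optimal.

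*Keywords:* Online learning, Bandit feedback, Hinge loss, Passive-aggressive algorithms

## 1. Introduction

In bandit classification, a learner reads an observation, proposes one of $K$ labels, and is told only whether that label was right (see Kakade et al. (2008)). The BPA algorithm applies the passive-aggressive update of Crammer et al. (2006) to this problem. We consider its analysis in the extended version of Zhong and Daucé (2015), hereafter "the BPA paper".

The main claim of that paper concerns the hard-margin update on inputs with $\|x_t\|\le R$. It bounds the losses $l_t$ of the learner by the losses $l_t^*$ of an arbitrary classifier $U$:

$$
\sum_{t=1}^T l_t^2\;\le\;\left(R\|U\|+2\sqrt{\sum_{t=1}^T (l_t^*)^2}\right)^2. \tag{1}
$$

This is its Theorem 2. Its Theorem 1 is the case in which every $l_t^*$ is zero.

Inequality (1) is false in this generality (see section 4), so we cannot prove it verbatim. We prove a weighted form that holds for all nonzero inputs. It coincides with (1) in the separable case, and also when every input has norm $R$. We then determine the best constant in the unweighted form.

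The proof is organized around the sum $S$ of the step sizes. An identity satisfied by the learner makes $S$ a factor of both sides of one inequality, and cancelling it leaves the bound in its final form.

## 2. Outlook

### 2.1. One-bit bandit feedback

At round $t$, the learner reads $x_t\in\mathbb R^d$, gives a response $\tilde y_t\in\{1,\dots,K\}$, and receives $f_t=1$ if $\tilde y_t$ equals the label $y_t$, and $f_t=0$ otherwise. Let $X_t^k\in\mathbb R^{Kd}$ have $x_t$ in its $k$-th block and zeros elsewhere, and put

$$
Z_t=(2f_t-1)X_t^{\tilde y_t},\qquad\text{so that}\qquad \|Z_t\|=\|x_t\|.
$$

Hard-margin BPA, the case $C\to\infty$ of the BPA paper, starts from $W_0=0$ and computes

$$
l_t=[1-\langle W_{t-1},Z_t\rangle]_+,\qquad
\tau_t=\frac{l_t}{\|x_t\|^2},\qquad
W_t=W_{t-1}+\tau_tZ_t. \tag{2}
$$

The loss of a comparator $U\in\mathbb R^{Kd}$ on the same responses is

$$
l_t^*=[1-\langle U,Z_t\rangle]_+. \tag{3}
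$$

The update is defined only for $x_t\ne0$, which we assume throughout. Nothing is assumed about how the responses are chosen. Sums run over $t=1,\dots,T$, with $T\ge1$.

### 2.2. Distance-based analyses

Update (2) is a projection onto a half-space, as in the relaxation method for linear inequalities (see Agmon (1954) and Motzkin and Schoenberg (1954)). When $U$ lies in every half-space, each step lowers $\|W_t-U\|^2$ by at least its own squared length, which gives the separable bound.

The closest earlier work is Crammer et al. (2006), whose Lemma 1 extends this estimate to an arbitrary $U$. Their Theorem 3 deduces (1) for binary classification with inputs of *unit norm*. The argument bounds each decrement of $\|W_t-U\|^2$ in terms of both losses, sums, and applies Cauchy–Schwarz. It then solves a quadratic inequality and estimates the root. The BPA paper follows this scheme, as do Manwani and Chandra (2018) for ranking. It is the simplest earlier proof of the general bound that we know.

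### 2.3. Norm-based analyses

Another tradition estimates $\|W_T\|$ and $\langle U,W_T\rangle$ separately. It goes back to the perceptron theorem of Novikoff (1962) (see Mohri and Rostamizadeh (2013) for non-separable versions). Duality extends it to aggressive updates (see Shalev-Shwartz and Singer (2007) and Orabona et al. (2015)). In that language, $\sum\tau_t-\frac12\|W_T\|^2$ is the dual objective of the hard-margin problem.

Our first two steps are borrowed from this tradition. What we add is the cancellation that concludes the proof, and the optimal constant for unequal norms.

## 3. Our approach

### 3.1. The total step size

Define

$$
S=\sum\tau_t,\qquad
A=\sqrt{\sum\frac{l_t^2}{\|x_t\|^2}},\qquad
B=\sqrt{\sum\frac{(l_t^*)^2}{\|x_t\|^2}}. \tag{4}
$$

The whole argument, justified line by line in Appendix A, is

$$
\begin{aligned}
\|W_T\|^2+A^2&=2S &&\text{(expand the updates)},\\
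S&\le\|U\|\,\|W_T\|+AB &&\text{(sum the margins of } U),\\
AS&\le\|U\|\,S+2BS &&\text{(multiply by } A\text{, use the first line)}.
\end{aligned}
$$

It simplifies the proof of section 2.2 in two places. The round-by-round computation becomes an equality that involves neither $U$ nor $l_t^*$. The quadratic inequality and the estimate of its root are replaced by one use of $2ab\le a^2+b^2$.

### 3.2. Linear separability

**Theorem 1.** *Run (2) on any examples and responses with $0<\|x_t\|\le R$. If $U\in\mathbb R^{Kd}$ satisfies $l_t^*=0$ for all $t$, then*

$$
\sum l_t^2\le R^2\|U\|^2 .
$$

(proof in Appendix A)

This is Theorem 1 of the BPA paper at full strength, since $l_t^*=0$ already forces $x_t\neq0$. For this special case alone, the classical projection argument is about as short as ours, and we claim no gain over it. The simplification concerns the general bound below, which contains it.

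### 3.3. Non-separable case

**Theorem 2.** *Run (2) on any examples and responses with $0<\|x_t\|\le R$. For every $U\in\mathbb R^{Kd}$, we have $A\le\|U\|+2B$, and consequently*

$$
\sum l_t^2\;\le\;\left(R\|U\|+2\sqrt{\sum\frac{R^2}{\|x_t\|^2}\,(l_t^*)^2}\right)^2. \tag{5}
$$

*In particular, (1) holds whenever $\|x_t\|=R$ on every round with $l_t^*>0$.*

(proof in Appendix A)

The weights in (5) have a simple origin. A short input causes a long step, so a wrong label on a short input can cause a large loss later.

### 3.4. Unequal norms

The weights can be removed if the input norms are also bounded below. Bounding each weight in (5) separately gives the factor $2R/r$ in place of $2$. The same cancellation gives a smaller factor, which is the best possible.

**Theorem 3.** *Let $0<r\le R$ and $\kappa=R/r+r/R$. Run (2) on any examples and responses with $r\le\|x_t\|\le R$. For every $U\in\mathbb R^{Kd}$,*

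$$
\sum l_t^2\;\le\;\left(R\|U\|+\kappa\sqrt{\sum (l_t^*)^2}\right)^2. \tag{6}
$$

*For each such $r$ and $R$, the statement becomes false if $\kappa$ is replaced by a smaller nonnegative constant, even with $d=1$ and $K=2$.*

(proof in Appendix B)

Thus (1) holds for all sequences with norms in $[r,R]$ if and only if $r=R$.

### 3.5. Kernel extension

The proofs of the upper bounds use only inner products. They therefore apply in a reproducing kernel Hilbert space, with $\mathcal K(x_t,x_t)$ in place of $\|x_t\|^2$. The Laplacian kernel used in the experiments of the BPA paper has $\mathcal K(x,x)=1$, so (1) is valid for it with $R=1$.

## 4. A counterexample

Take $d=1$, $K=2$, $R=1$, $U=0$, and the following two rounds. Both responses are greedy, with the initial tie broken in favor of label 1.

| $t$ | $x_t$ | $y_t$ | $\tilde y_t$ | $Z_t$ | $l_t$ | $W_t$ | $l_t^*$ |
|---|---|---|---|---|---|---|---|
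| 1 | $1/2$ | 1 | 1 | $(1/2,0)$ | 1 | $(2,0)$ | 1 |
| 2 | $1$ | 2 | 1 | $(-1,0)$ | 3 | $(-1,0)$ | 1 |

The left side of (1) is $10$ and its right side is $8$. If $x_1=r$ instead, the left side is $1+(1+1/r)^2$, which is unbounded as $r\to0$, while the right side stays at $8$. No absolute constant can therefore repair (1).

The gap in the original proof is the first inequality of its Appendix B. There, the denominators in $\sum(l_t^2-2l_tl_t^*)/\|x_t\|^2\le\|U\|^2$ are replaced by $R^2$. This is not justified when some numerators are negative.

## 5. Conclusion

For hard-margin BPA on nonzero inputs, one identity, one summed inequality and a cancellation give the separable bound as stated and the non-separable bound in corrected form. For norms in $[r,R]$, the same argument gives the optimal unweighted factor $R/r+r/R$.

Like the original theorems, these results concern the losses observed on the chosen responses. We make no claim about the number of updates, the number of classification errors, or the regret for finite $C$.

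## Appendix A. Proof of Theorems 1 and 2

*Proof.* By (2), either $\tau_t=0$ or $\langle W_{t-1},Z_t\rangle=1-l_t$. Also $\tau_t^2\|Z_t\|^2=\tau_tl_t$. Round $t$ therefore adds $2\tau_t(1-l_t)+\tau_tl_t=2\tau_t-\tau_tl_t$ to $\|W\|^2$. Since $W_0=0$ and $\sum\tau_tl_t=A^2$,

$$
\|W_T\|^2+A^2=2S. \tag{A.1}
$$

By (3), $1\le\langle U,Z_t\rangle+l_t^*$. Multiply by $\tau_t\ge0$, sum, and apply Cauchy–Schwarz:

$$
S\le\langle U,W_T\rangle+\sum\tau_tl_t^*\le\|U\|\,\|W_T\|+AB. \tag{A.2}
$$

By (A.1), $A\|W_T\|\le S$ and $A^2\le2S$. Multiplying (A.2) by $A$ thus gives

$$
AS\le\|U\|\,S+2BS.
$$

Since $l_1=1$, we have $S>0$, and so $A\le\|U\|+2B$.

Finally, $\sum l_t^2\le R^2A^2$ gives (5). Theorem 1 is the case $B=0$. ∎

## Appendix B. Proof of Theorem 3

*Proof of the bound.* Regard $l$, $l^*$ and $\tau$ as Euclidean vectors in $\mathbb R^T$. The first inequality in (A.2) gives

$$
S\le\|U\|\,\|W_T\|+\|l^*\|\,\|\tau\|. \tag{B.1}
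$$

As before, $\|l\|\,\|W_T\|\le RA\|W_T\|\le RS$.

For the other term we use the standard argument for reverse Cauchy–Schwarz inequalities of Kantorovich type (see Kantorovich (1948)). The number $q_t=\|x_t\|^2/(rR)$ lies in $[r/R,R/r]$, so $q_t+1/q_t\le\kappa$. Hence

$$
2\|l\|\,\|\tau\|\le\frac{\|l\|^2}{rR}+rR\,\|\tau\|^2
=\sum\tau_tl_t\left(q_t+\frac1{q_t}\right)\le\kappa A^2\le2\kappa S .
$$

Multiplying (B.1) by $\|l\|$ and cancelling $S$ yields $\|l\|\le R\|U\|+\kappa\|l^*\|$, which is (6). ∎

*Proof of optimality.* Take $d=1$, $K=2$ and $\tilde y_t=1$ for all $t$. Let $(x_t,y_t)=(r,1)$ for odd $t$ and $(x_t,y_t)=(R,2)$ for even $t$. By induction from (2), $W_t=(1/r,0)$ for odd $t$ and $W_t=(-1/R,0)$ for even $t$. So $l_1=1$ and

$$
l_t=\frac{R+r}{r}\quad(t\text{ even}),\qquad
l_t=\frac{R+r}{R}\quad(t\ge3\text{ odd}).
$$

The fixed comparator $U=\left(\frac{r-R}{R^2+r^2},\,0\right)$ has

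$$
l_t^*=\frac{R(R+r)}{R^2+r^2}\quad(t\text{ odd}),\qquad
l_t^*=\frac{r(R+r)}{R^2+r^2}\quad(t\text{ even}).
$$

Thus $l_t=\kappa\,l_{t-1}^*$ for every $t\ge2$, and

$$
\|l\|^2=1+\kappa^2\left(\|l^*\|^2-(l_T^*)^2\right).
$$

As $T\to\infty$, we get $\|l^*\|\to\infty$ and $(\|l\|-R\|U\|)/\|l^*\|\to\kappa$. Any smaller constant therefore fails for large $T$. ∎

## References

Agmon, S. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6, 382–392.

Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., Singer, Y. (2006). Online passive-aggressive algorithms. *Journal of Machine Learning Research* 7, 551–585.

Kakade, S. M., Shalev-Shwartz, S., Tewari, A. (2008). Efficient bandit algorithms for online multiclass prediction. *Proceedings of ICML*, 440–447.

Kantorovich, L. V. (1948). Functional analysis and applied mathematics. *Uspekhi Matematicheskikh Nauk* 3(6), 89–185.

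Manwani, N., Chandra, M. (2018). Exact passive-aggressive algorithms for learning to rank using interval labels. arXiv:1808.06107.

Mohri, M., Rostamizadeh, A. (2013). Perceptron mistake bounds. arXiv:1305.0208.

Motzkin, T. S., Schoenberg, I. J. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6, 393–404.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata* 12, 615–622.

Orabona, F., Crammer, K., Cesa-Bianchi, N. (2015). A generalized online mirror descent with applications to classification and regression. *Machine Learning* 99, 411–435. arXiv:1304.2994.

Shalev-Shwartz, S., Singer, Y. (2007). A primal-dual perspective of online learning algorithms. *Machine Learning* 69, 115–142.

Zhong, H., Daucé, E. (2015). Contribution to the ECML-PKDD doctoral consortium. The theorem and appendix numbers cited here are those of its extended manuscript version ("the BPA paper").
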